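# Some Optimal PAC-Bayesian Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper improves the leading term of McAllester's PAC-Bayesian theorems and of their successors, the PAC-Bayes-kl and Catoni bounds. The improvement comes from letting a weighted vote overrule, by an explicit rule, the concept drawn from the posterior. The new bounds hold for an arbitrary prior and uniformly over all posteriors. They discount the divergence from the prior by a factor $\rho\in(0,1]$, and the case $\rho=1$ is Catoni's bound for the unaltered posterior. In the realizable case the leading term $\ln(1/P(U))/m$ becomes $\log_4(1/P(U))/m$. In the unrealizable case the square root term shrinks by a factor of $\sqrt2$ at small loss. For concept learning the bounds give the exact asymptotic tradeoff, over all learning algorithms, between training error, prior measure and confidence. We also identify an exactly least favorable setting at every sample size, and determine the best realizable guarantee to within $O(1/m)$.

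## 1 INTRODUCTION

A PAC-Bayesian theorem converts two observable quantities, fit to the sample and prior measure, into a guarantee that holds in every IID setting. McAllester [14] proved that a concept drawn from a set $U$ of concepts consistent with $m$ instances has error rate at most $(\ln\frac1{P(U)}+\ln\frac1\delta+2\ln m+1)/m$. He gave a similar theorem for bounded losses, and later replaced sets by arbitrary posteriors [15].

These theorems have been sharpened many times. The standard forms today are the PAC-Bayes-kl bound [17, 13] and Catoni's bound [1]. Foong et al. [5] show that nothing obtainable from the usual convex comparison argument is smaller than the best member of Catoni's family. Other refinements use the individual losses [10] or a different divergence [11]. All of them bound the loss of a concept drawn from the posterior, and for that predictor the worst-case leading term cannot be lowered (see section 5). PAC-Bayesian bounds for majority votes [8] can gain when the voters are diverse, but lose a constant factor in the worst case. For VC classes, learners that are optimal up to a constant factor are now known [12].

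This paper asks for the best guarantee, constants included, that any learner can extract from the same two quantities. We keep the arbitrary prior and the uniformity over posteriors, but allow the drawn concept to be corrected by a vote. Theorems 1 and 2 embed Catoni's bound in a larger family. At fixed confidence this family has a strictly smaller leading term whenever the old bound is below $1/2$. Theorem 3 shows that, for concept learning, no learner asymptotically improves on the family. Theorem 4 is an exact extremal result at finite $m$.

The closest earlier work is in on-line prediction. Using Vovk's aggregating algorithm [18], Cesa-Bianchi et al. [3] predict with total loss at most $L+\sqrt{L\ln n}+\log_4n$ when one of $n$ experts has loss $L$, and they derive bounds on expected error for IID data. The base four logarithm also occurs in the average-case analysis of Haussler, Kearns and Schapire [9]. So our leading constants are known on-line, and a martingale argument in the manner of [2] transfers them to one averaged predictor at the price of a deviation term. The new contributions are a bound that is uniform over posteriors and contains Catoni's, the optimal joint dependence on prior measure and confidence, and the two optimality theorems. We borrow averaging over sample prefixes from the on-line literature, the fractional moment from Gallager [6], and binomial potentials from [4]. Corollary 3 parallels the finite blocklength analysis of the erasure channel by Polyanskiy, Poor and Verdú [16].

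## 2 NOTATIONAL CONVENTIONS

An instance $z=(x,y)$ consists of an input and a label, and $S=(z_1,\dots,z_m)$ is an IID sample. The prior $P$ is a probability measure on an arbitrary space of concepts, and $E_c$ denotes expectation under $P$. All functions are assumed jointly measurable, and $0<\delta<1$.

A concept assigns to each input a score $c(x)\in[0,1]$ and suffers a loss $l(c,z)=\ell(c(x),z)\in[0,1]$. We assume that $\ell(s,z)$ is monotone in $s$, in a direction that may depend on $z$. For binary labels this covers absolute loss, squared loss and bounded log loss. *Concept learning* is the case where scores and labels lie in $\{0,1\}$ and $\ell(s,z)=|s-y|$.

For a distribution $Q$ on concepts, $\bar l(Q)$ is the expected loss of a concept drawn from $Q$, and $\hat l(Q,S)$ is its mean loss on the sample. $KL(Q)$ is the Kullback-Leibler divergence of $Q$ from $P$. A set $U$ with $P(U)>0$ stands for $P$ conditioned on $U$, so $KL(U)=\ln\frac1{P(U)}$. In concept learning we write $\epsilon$ for $\bar l$. The divergence between Bernoulli distributions is written $kl(q\|p)$.

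The theorems have two parameters, $\eta>0$ and $\rho\in(0,1]$. In concept learning we allow $\eta=\infty$, with the conventions $\infty\cdot0=0$ and $0^0=1$. Put
$$\theta=1-e^{-\eta},\qquad b=1-\frac\theta2,\qquad a=2(1-b^\rho),\qquad\lambda=\frac\rho{2-\rho}.$$
Then $0<a\le1$, and $a=1$ only when $\rho=1$ and $\eta=\infty$. Let $L_t(c)=\sum_{i\le t}l(c,z_i)$ and $Z_t=E_c\,e^{-\eta L_t(c)}$. Let $P_t$ have density $e^{-\eta L_t}/Z_t$ with respect to $P$, with $P_t=P$ if $Z_t=0$.

Write $T(u,v)=(1-\lambda)v^\rho+\lambda v^{\rho-1}u$. The *correction function* on $[0,1]^2$ is
$$\Psi(q,r)=\frac{1-T(1-\theta q,\,1-\theta r)}a\quad\text{for }r\le\tfrac12,\qquad \Psi(q,r)=1-\Psi(1-q,1-r)\quad\text{for }r>\tfrac12 .$$
Section 4 verifies that $\Psi$ is continuous, nondecreasing in each argument and affine in $q$, with $\Psi(0,0)=0$ and $\Psi(1,1)=1$.

The *corrected predictor* of $Q$ draws $t$ uniformly from $\{0,\dots,m-1\}$. On input $x$ it returns a random score with distribution function
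$$s\mapsto\Psi\big(Q(c(x)\le s),\ P_t(c(x)\le s)\big).$$
In concept learning this has a simple description. Draw $c$ from $Q$, let $r$ be the $P_t$-weight of the concepts that disagree with $c$ on $x$, and reverse the answer of $c$ with probability $\Psi(0,r)$.

The expected loss of the corrected predictor is written $\bar l_\rho(Q)$, or $\epsilon_\rho(Q)$ when $\eta=\infty$. It is the average under $Q$ of the values $\bar l_\rho(c)$ for point masses. For $\rho=1$ we have $\Psi(q,r)=q$. Nothing is then corrected, and $\bar l_1(Q)=\bar l(Q)$.

## 3 TWO DISCOUNTED PAC-BAYESIAN THEOREMS

We treat the realizable case first and the unrealizable case second. In both, a known bound is stated as a preliminary theorem, and the new theorem reduces to it at $\rho=1$.

The first preliminary theorem is the limiting case $\eta\to\infty$ of Catoni's bound. It removes the term $2\ln m+1$ from McAllester's first theorem.

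**Preliminary Theorem 1** *In concept learning, for any prior and any distribution on instances, with probability at least $1-\delta$ every set $U$ of concepts consistent with the sample and having $P(U)>0$ satisfies*
$$\epsilon(U)\le1-(\delta P(U))^{1/m}.$$

Correction allows $P(U)$ to be raised to a fractional power.

**Theorem 1** *In concept learning, for any prior, any distribution on instances and any $\rho\in(0,1]$, with probability at least $1-\delta$ every set $U$ of concepts consistent with the sample and having $P(U)>0$ satisfies*
$$\epsilon_\rho(U)\ \le\ \frac{1-(\delta P(U)^\rho)^{1/m}}{2(1-2^{-\rho})}\ \le\ \frac{\rho\ln\frac1{P(U)}+\ln\frac1\delta}{2(1-2^{-\rho})\,m}.$$

As $\rho$ goes from one to zero, the coefficient of $\ln\frac1{P(U)}$ falls from $1$ to $1/\ln4\approx0.721$. For example, take $m=10^4$, $P(U)=2^{-1000}$ and $\delta=0.05$. McAllester's theorem gives $0.0716$, and the preliminary theorem gives $0.0673$. Theorem 1 with $\rho=0.1$ gives $0.0538$. By inequality (7) below, no learner can guarantee less than $0.05$.

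Theorem 1 and its unrealizable counterpart both follow from one moment inequality, proved in section 4.

**Discounting Lemma:** *If $a<1$ then*
$$E_S\left[\left(E_c\ \frac{e^{-\eta L_m(c)}}{(1-a\,\bar l_\rho(c))^{m/\lambda}}\right)^{\lambda}Z_m^{\,\rho-\lambda}\right]\le1 .$$

To prove theorem 1 we may assume $\rho<1$, since $\rho=1$ is the preliminary theorem. Take $\eta=\infty$, so that $a=2(1-2^{-\rho})<1$. By Markov's inequality, with probability at least $1-\delta$ the quantity in square brackets is at most $1/\delta$. If $U$ is consistent with the sample then $Z_m\ge P(U)$. By Jensen's inequality the inner expectation is at least $P(U)(1-a\epsilon_\rho(U))^{-m/\lambda}$. Hence
$$P(U)^\rho\,(1-a\epsilon_\rho(U))^{-m}\le1/\delta .$$
This is the first inequality. The second follows from $1-e^{-u}\le u$. ∎

To choose $\rho$ we use the following estimate. For $M\ge0$, $g>0$ and $s=1/(1+\sqrt{M/g})$,
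$$\frac{2sM+g}{2(1-e^{-s})}\le M+\sqrt{Mg}+g. \tag{1}$$
Indeed, put $w=\sqrt{M/g}$ and use $2(1-e^{-s})\ge2s-s^2$. The left side is then at most $g(2w^2+w+1)(w+1)/(2w+1)$, which is at most $g(w^2+w+1)$.

**Corollary 1** *Given $U$ with $P(U)>0$, let $k=\lceil\log_2\frac1{P(U)}\rceil$, $M=k/2$ and $g=\ln\frac{(k+1)(k+2)}\delta$. Let $\rho=\min(1,s/\ln2)$, with $s$ as in (1). With probability at least $1-\delta$ every consistent $U$ satisfies*
$$\epsilon_\rho(U)\le\frac{M+\sqrt{Mg}+g}m .$$
*For a single value of $k$ fixed in advance one may take $g=\ln\frac1\delta$.*

For the proof, apply theorem 1 for each $k\ge0$ with $e^{-g}$ in place of $\delta$, and take a union bound. If $s\le\ln2$, use (1). Otherwise $\rho=1$ and $M<g$, and the theorem gives $m\epsilon_\rho(U)\le M\ln4+g\le M+\sqrt{Mg}+g$. ∎

We turn to the unrealizable case. The second preliminary theorem is Theorem 1.2.6 of Catoni [1], in the form given in [5].

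**Preliminary Theorem 2** *For any prior, any distribution on instances and any $\eta\in(0,\infty)$, with probability at least $1-\delta$ every $Q$ satisfies*
$$\bar l(Q)\le\frac{1-\exp\left(-\eta\,\hat l(Q,S)-\frac{KL(Q)+\ln\frac1\delta}m\right)}{1-e^{-\eta}}.$$

**Theorem 2** *For any prior, any distribution on instances, any $\eta\in(0,\infty)$ and any $\rho\in(0,1]$, with probability at least $1-\delta$ every $Q$ satisfies*
$$\bar l_\rho(Q)\le\frac{1-\exp\left(-\rho\eta\,\hat l(Q,S)-\frac{\rho\,KL(Q)+\ln\frac1\delta}m\right)}{2\left(1-\left(\frac{1+e^{-\eta}}2\right)^\rho\right)}.$$

The claim is trivial if $KL(Q)=\infty$. Otherwise put $C=\eta m\hat l(Q,S)+KL(Q)$. We use the change of measure inequality $\ln E_c\,e^{F(c)}\ge E_QF-KL(Q)$, valid for bounded $F$. It gives $\ln Z_m\ge-C$. Together with the convexity of $u\mapsto-\ln(1-au)$, it also gives
$$\ln E_c\ \frac{e^{-\eta L_m(c)}}{(1-a\bar l_\rho(c))^{m/\lambda}}\ \ge\ -C-\frac m\lambda\ln(1-a\bar l_\rho(Q)).$$
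By the lemma and Markov's inequality, with probability at least $1-\delta$ every $Q$ satisfies
$$-m\ln(1-a\bar l_\rho(Q))\le\rho C+\ln\tfrac1\delta .$$
Solving for $\bar l_\rho(Q)$ gives the theorem. ∎

To compare the two bounds, define
$$B(q,\kappa,d)=\inf_{0<\eta<\infty,\ 0<\rho\le1}\ \frac{1-e^{-\rho(\eta q+\kappa)-d}}{a},$$
where $q$, $\kappa$ and $d$ stand for $\hat l(Q,S)$, $KL(Q)/m$ and $\frac1m\ln\frac1\delta$. Let $B_1$ be the same infimum restricted to $\rho=1$. It is known [7, 5] that $B_1(q,\kappa,d)=\sup\{p:kl(q\|p)\le\kappa+d\}$. This is the PAC-Bayes-kl bound with its term $\ln(2\sqrt m)$ deleted.

Clearly $B\le B_1$. Moreover, if $\kappa>0$ and $p=B_1(q,\kappa,0)<1/2$, then $B(q,\kappa,d)<p$ for all small $d$. To see this take $\eta=\ln\frac{p(1-q)}{q(1-p)}$, or let $\eta\to\infty$ if $q=0$. The equation $\kappa=kl(q\|p)$ and strict convexity give
$$\eta q+\kappa=-\ln(1-\theta p)<-2p\ln b .$$
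For $d=0$ and $\rho\to0$, the expression defining $B$ tends to $(\eta q+\kappa)/(-2\ln b)$, which is less than $p$. The claim follows by continuity in $d$.

The next corollary makes the gain explicit.

**Corollary 2** *Let $g=\ln\frac1\delta$, fix $L>0$ and $K\ge g$, and put $M=L+\sqrt{LK}+K/\ln4$. There are $\eta$ and $\rho$, depending only on $L$, $K$ and $g$, such that with probability at least $1-\delta$ every $Q$ with $m\hat l(Q,S)\le L$ and $KL(Q)\le K$ satisfies*
$$\bar l_\rho(Q)\le\frac{M+\sqrt{Mg}+g}m .$$

For the proof put $\gamma=-\ln b$, so that $\eta=\gamma-\ln(2-e^\gamma)$, and put $v=\gamma/\ln2\in(0,1)$. We claim that $\eta\le2\gamma+\gamma^2/(1-v)$. Both sides have value $0$ and derivative $2$ at $\gamma=0$. Since $e^\gamma\le1+v$, their second derivatives satisfy
$$\frac{2e^\gamma}{(2-e^\gamma)^2}\le\frac{2(1+v)}{(1-v)^2}\le\frac2{(1-v)^3},$$
which proves the claim.

Choose $1/\gamma=\sqrt{L/K}+1/\ln2$. The claim becomes $\eta\le\gamma(2+\sqrt{K/L})$, and hence $\eta L+K\le2\gamma M$. (A tuning with this property is given in [3].) Since $\sqrt{M/g}\ge\sqrt{M/K}\ge\sqrt{L/K}+\frac12$, the number $s$ in (1) is at most $\gamma$. Take $\rho=s/\gamma$. Theorem 2 now bounds $m\bar l_\rho(Q)$ by the left side of (1). ∎

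When $g\ll K\ll L\ll m$, the new bound exceeds $L/m$ by about $\sqrt{LK}/m$. The PAC-Bayes-kl bound exceeds it by at least about $\sqrt{2LK}/m$. If $g$ is replaced by $\ln\frac{L(L+1)K(K+1)}\delta$, a union bound makes the corollary hold at once for all positive integers $L$ and $K$ with $K\ge g$.

## 4 THE DISCOUNTING LEMMA

We begin with the properties of $\Psi$ claimed in section 2. The definition of $\lambda$ gives the identities
$$\rho-\lambda=(1-\lambda)\frac\rho2=\lambda(1-\rho),\qquad(1-\lambda)\Big(1-\frac\rho2\Big)=1-\rho. \tag{2}$$
We have $T(u,b)+T(2b-u,b)=2b^\rho=2-a$, and therefore $\Psi(q,\frac12)+\Psi(1-q,\frac12)=1$. So $\Psi$ is continuous, and $\Psi(q,r)+\Psi(1-q,1-r)=1$ everywhere. It is plainly affine in $q$, with $\Psi(0,0)=0$ and hence $\Psi(1,1)=1$. The function $T$ increases in $u$, and by (2)
$$\frac{\partial T}{\partial v}=\lambda(1-\rho)\,v^{\rho-2}(2v-u)\ge0\qquad\text{for }v\ge\tfrac12,\ u\le1 .$$
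Thus $\Psi$ is nondecreasing in both arguments for $r\le\frac12$, and by symmetry everywhere.

Next we prove that for all $q,r\in[0,1]$,
$$(1-\theta q)^\lambda(1-\theta r)^{\rho-\lambda}\le1-a\Psi(q,r). \tag{3}$$
For $\rho=1$ this is an identity, so let $\rho<1$. Put $u=1-\theta q$ and $v=1-\theta r$. If $r\le\frac12$, then (3) says that $v^\rho(u/v)^\lambda\le v^\rho(1-\lambda+\lambda u/v)$. This is the inequality of arithmetic and geometric means.

If $r>\frac12$, put $u'=2b-u$, $v'=2b-v$ and $w=v/v'\in[0,1)$. The right side of (3) is now $2b^\rho-T(u',v')$. By (2) and the same inequality of means,
$$u^\lambda v^{\rho-\lambda}=v'^\rho\,(u/v')^\lambda\,(w^{\rho/2})^{1-\lambda}\le v'^\rho\big(\lambda u/v'+(1-\lambda)w^{\rho/2}\big).$$
Add $T(u',v')$ and use $u+u'=2b=v'(1+w)$. The result is
$$u^\lambda v^{\rho-\lambda}+T(u',v')\le v'^\rho\big(1+\lambda w+(1-\lambda)w^{\rho/2}\big).$$
Since $2b^\rho=2v'^\rho(\frac{1+w}2)^\rho$, it suffices to show that
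$$D(w)=2\Big(\frac{1+w}2\Big)^\rho-1-\lambda w-(1-\lambda)w^{\rho/2}$$
is nonnegative on $[0,1]$. By (2) we have $D(1)=D'(1)=0$, and for $0<w\le1$,
$$D''(w)=\frac{\rho(1-\rho)}2\left[w^{\rho/2-2}-\Big(\frac{1+w}2\Big)^{\rho-2}\right].$$
This is nonnegative because $w^{\rho/2-2}\ge w^{\rho-2}\ge(\frac{1+w}2)^{\rho-2}$. So $D\ge0$, and (3) follows.

We now extend (3) to losses in $[0,1]$. Fix an instance $z$, a time $t$ and a distribution $R$ on concepts. For $\sigma\in[0,1)$ put $q_\sigma=R(l(c,z)>\sigma)$ and $r_\sigma=P_t(l(c,z)>\sigma)$. By monotonicity, the scores with loss above $\sigma$ form an initial or a final segment of $[0,1]$. By the continuity and symmetry of $\Psi$, the score obtained by correcting $R$ with $P_t$ falls in that segment with probability $\Psi(q_\sigma,r_\sigma)$. Its expected loss on $z$ is therefore
$$l_t(R,z)=\int_0^1\Psi(q_\sigma,r_\sigma)\,d\sigma .$$

Since $l=\int_0^1I_{l>\sigma}\,d\sigma$ and the map $F\mapsto\ln E_R\,e^F$ is convex, we have
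$$\ln E_R\,e^{-\eta l(c,z)}\le\int_0^1\ln(1-\theta q_\sigma)\,d\sigma .$$
For $\eta=\infty$ the losses are zero or one, and this is an identity. The same inequality holds for $P_t$ and $r_\sigma$. Jensen's inequality for the exponential, followed by (3), gives
$$\big(E_R\,e^{-\eta l(c,z)}\big)^\lambda\big(E_{P_t}e^{-\eta l(c,z)}\big)^{\rho-\lambda}\le\int_0^1(1-\theta q_\sigma)^\lambda(1-\theta r_\sigma)^{\rho-\lambda}\,d\sigma\le1-a\,l_t(R,z). \tag{4}$$

We can now prove the lemma. Let $p_t(c)$ be the expected loss, on a fresh instance, of the concept $c$ corrected with $P_t$. It depends on the sample only through $z_1,\dots,z_t$. Because $\Psi$ is affine in its first argument, $E_z\,l_t(R,z)=E_R\,p_t(c)$ for every $R$. Define
$$G_t=E_c\Big[e^{-\eta L_t(c)}\prod_{0\le j<t}(1-ap_j(c))^{-1/\lambda}\Big].$$
We show that $G_t^\lambda Z_t^{\rho-\lambda}$ is a supermartingale.

Condition on $z_1,\dots,z_t$. If $Z_t=0$ then $G_t=G_{t+1}=0$, and there is nothing to prove. Otherwise let $R$ be the distribution with density
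$$\frac1\Gamma\,e^{-\eta L_t(c)}\prod_{0\le j\le t}(1-ap_j(c))^{-1/\lambda}$$
with respect to $P$, where $\Gamma$ is the normalizing constant. Neither $R$ nor $\Gamma$ depends on $z_{t+1}$. We have
$$G_{t+1}=\Gamma\,E_R\,e^{-\eta l(c,z_{t+1})},\qquad Z_{t+1}=Z_t\,E_{P_t}e^{-\eta l(c,z_{t+1})}.$$
By (4), the conditional expectation of $G_{t+1}^\lambda Z_{t+1}^{\rho-\lambda}$ is at most $\Gamma^\lambda(1-aE_R\,p_t)\,Z_t^{\rho-\lambda}$. On the other hand $1/\lambda\ge1$, so Jensen's inequality gives
$$G_t=\Gamma\,E_R(1-ap_t)^{1/\lambda}\ge\Gamma\,(1-aE_R\,p_t)^{1/\lambda}.$$
The conditional expectation is thus at most $G_t^\lambda Z_t^{\rho-\lambda}$.

Since $G_0=Z_0=1$, we obtain $E_S\,G_m^\lambda Z_m^{\rho-\lambda}\le1$. Finally, $\bar l_\rho(c)$ is the mean of $p_0(c),\dots,p_{m-1}(c)$, so $\prod_{j<m}(1-ap_j(c))\le(1-a\bar l_\rho(c))^m$. The inner expectation in the lemma is therefore at most $G_m$. ∎

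## 5 TWO OPTIMALITY THEOREMS

This section concerns concept learning. A standard example shows that some change of predictor is unavoidable. Let inputs be uniform on $H$ points, let every label be zero, and let the prior be uniform on the concepts accepting exactly $pH$ points. Every posterior then has error rate exactly $p$. As $H\to\infty$ the sample points are distinct with probability tending to one, and on such a sample the number of errors of a concept drawn from $P$ tends to $\mathrm{Bin}(m,p)$. So for $q<p$ the concepts with at most $qm$ errors have limiting measure $e^{-m\,kl(q\|p)+o(m)}$. Hence no general bound for an uncorrected posterior can have a leading term below $B_1(q,\kappa,0)$.

Now allow any learner, meaning any rule $f$, possibly randomized, that maps samples to stochastic predictors. Let $\epsilon_m^*(L,K,\delta)$ be the infimum of the numbers $p$ with the following property. For every prior there is a learner such that, for every distribution on instances, the event
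$$\epsilon(f)>p\quad\text{and}\quad\text{some }U\text{ has }m\hat l(U,S)\le L\text{ and }P(U)\ge e^{-K}$$
has (outer) probability at most $\delta$. This is the best guarantee that a set with the given training error and measure can support.

Theorem 2 applies in particular to $Q=P_m$, which minimizes $\eta m\hat l(Q,S)+KL(Q)$. Also, tossing a coin has error rate $1/2$. So for every $m$,
$$\epsilon^*_m(qm,\kappa m,e^{-dm})\le\min\big(B(q,\kappa,d),\tfrac12\big). \tag{5}$$

**Theorem 3** *For all $q\ge0$, $\kappa>0$ and $d>0$,*
$$\lim_{m\to\infty}\epsilon^*_m(qm,\kappa m,e^{-dm})=\min\big(B(q,\kappa,d),\tfrac12\big).$$

Our lower bounds for arbitrary learners all use one construction. Let $\mu=(\mu_0,\mu_1,\mu_2)$ be a probability vector with $p(\mu)=\mu_1/2+\mu_2\le1/2$. The *setting $\mu$* has two blocks of $H$ inputs each, carrying uniformly spread masses $\mu_1$ and $2\mu_2$. One further input carries the remaining mass. The prior is uniform on the subsets of the first block. The labels come from a target that is a uniformly random subset of the union of the two blocks.

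An instance has type 1 if its input is in the first block. It has type 2 if its input is in the second block and its label is one, in which case every concept errs on it. Otherwise it has type 0, and no concept errs on it. Two facts hold as $H\to\infty$ with $m$ fixed.

* The sequence of types converges in distribution to an IID sequence with law $\mu$. With probability tending to one no block input is repeated. In that case, if there are $n$ instances of type 1 and $j$ of type 2, the law of $L_m(c)$ under the prior is $j+\mathrm{Bin}(n,\frac12)$.
* For any $p'<p(\mu)$, the probability that $\epsilon(f)>p'$ tends to one, uniformly over learners. Indeed, given the sample and the predictor, the unseen labels in the blocks are independent fair bits. Their contribution to the error has mean at least $p(\mu)-m/(2H)$ and variance at most $1/(4H)$.

A lower bound on a probability or an expectation under the random target also holds for some fixed target. So we have
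$$\epsilon_m^*(L,K,\delta)\ge p(\mu) \tag{6}$$
whenever IID types with law $\mu$ produce, with probability greater than $\delta$, counts $n$ and $j$ such that $\Pr(j+\mathrm{Bin}(n,\frac12)\le L)\ge e^{-K}$.

To prove theorem 3, fix $0<p<\min(B(q,\kappa,d),\frac12)$. Consider the triples
$$\Big(\nu_1\xi+\nu_2,\quad\nu_1\,kl(\xi\|\tfrac12),\quad\sum_i\nu_i\ln\frac{\nu_i}{\mu_i}\Big),$$
where $p(\mu)=p$, $\nu=(\nu_0,\nu_1,\nu_2)$ is a probability vector, and $\xi\in[0,1]$. Each coordinate is a convex, lower semicontinuous function of $(\mu,\nu,\nu_1\xi)$, which ranges over a compact convex set. So the points of $\mathbb R^3$ that dominate some triple coordinatewise form a closed convex set.

Suppose that $(q,\kappa,d)$ lies outside this set. Then it is strictly separated from the set by a linear form with nonnegative weights. The triples are nonnegative, so a small perturbation makes the weights positive. We normalize them to $(\rho\eta,\rho,1)$, where for the moment $\rho$ may exceed one. Take $\xi=1/(1+e^\eta)$, for which $\eta\xi+kl(\xi\|\frac12)=-\ln b$. Take $\nu$ proportional to $(\mu_0,\mu_1b^\rho,\mu_2e^{-\rho\eta})$. The separation then says that every $\mu$ with $p(\mu)=p$ satisfies
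$$\rho(\eta q+\kappa)+d<-\ln\big(\mu_0+\mu_1b^\rho+\mu_2e^{-\rho\eta}\big).$$

If $\rho\le1$, take $\mu=(1-2p,2p,0)$. The right side becomes $-\ln(1-ap)$, so $B(q,\kappa,d)<p$. If $\rho>1$, take $\mu=(1-p,0,p)$. Then $\rho\eta q+\kappa+d<-\ln(1-p(1-e^{-\rho\eta}))$, so $B_1(q,\kappa,d)<p$. Both cases contradict the choice of $p$.

Hence $(q,\kappa,d)$ dominates some triple. For $0<\alpha<1$, replace its $\mu$ by $\alpha\mu+(1-\alpha)(1,0,0)$, and do the same to $\nu$. Now $p(\mu)=\alpha p$, and by convexity the new triple is dominated by $\alpha(q,\kappa,d)$. Put $n=\lfloor\nu_1m\rfloor$, $j=\lfloor\nu_2m\rfloor$ and $i=\lfloor\xi n\rfloor$, so that $i+j\le qm$. By Stirling's formula the counts $n$ and $j$ occur with probability at least $e^{-\alpha dm-o(m)}$, and $\binom ni2^{-n}\ge e^{-\alpha\kappa m-o(m)}$. For large $m$, (6) gives $\epsilon_m^*(qm,\kappa m,e^{-dm})\ge\alpha p$. Since $\alpha$ and $p$ were arbitrary, this and (5) prove the theorem. ∎

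The construction also applies at fixed $\delta<\frac12$. For an integer $n\le m$ take $\mu=(1-n/m,\,n/m,\,0)$. Since $n$ is a median of $\mathrm{Bin}(m,n/m)$, inequality (6) gives
$$\epsilon_m^*(L,K,\delta)\ge\frac n{2m}\qquad\text{whenever}\quad\Pr(\mathrm{Bin}(n,\tfrac12)\le L)\ge e^{-K}. \tag{7}$$
Take $n=\lfloor2L+2\alpha\sqrt{LK}\rfloor$ with $0<\alpha<1$. As $L\to\infty$ the probability in (7) tends to $\Phi(-\alpha\sqrt{2K})$, where $\Phi$ is the standard normal distribution function. This exceeds $e^{-K}$ for large $K$. So the coefficient of $\sqrt{LK}$ in corollary 2 cannot be lowered.

The last theorem shows that, for concave measures of fit, the settings with $\mu_2=0$ are exactly least favorable at every sample size. Let $J_n$ denote a $\mathrm{Bin}(n,\frac12)$ variable.

**Theorem 4** *Let $0<p<\frac12$ and $N\sim\mathrm{Bin}(m,2p)$. Let $\varphi$ be nonnegative and nonincreasing on $\{0,\dots,m\}$, and let $h$ be nonnegative, nondecreasing and concave on $[0,\infty)$. Put $\bar\varphi(n)=E\,\varphi(J_n)$. For every prior there is a learner $f$ such that, for every distribution on instances,*
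$$E_S\Big[h\big(E_c\,\varphi(L_m(c))\big)\,I_{\epsilon(f)>p}\Big]\le E_N\,h(\bar\varphi(N)).$$
*The statement is false with any smaller right side.*

To construct the learner, define
$$W_t(n)=E_c\,E\,\varphi(L_t(c)+J_n),\qquad V_t=E_{n\sim\mathrm{Bin}(m-t,2p)}\ h(W_t(n)).$$
Then $V_0$ is the right side of the theorem, and $V_m=h(E_c\,\varphi(L_m(c)))$. For $t<m$ and $n\sim\mathrm{Bin}(m-t-1,2p)$, put
$$A_t=E_n\,h(W_t(n)),\qquad\Delta_t=A_t-E_n\,h(W_t(n+1)).$$
Monotonicity gives $0\le\Delta_t\le A_t$. Splitting off one binomial trial gives $V_t=A_t-2p\Delta_t$.

Given an input $x$, let $A_t-D_y$ be the value that $V_{t+1}$ would take if $z_{t+1}=(x,y)$. Monotonicity gives $D_y\ge0$. Each concept errs on exactly one of the two labels, so the two possible values of $W_{t+1}(n)$ have mean $W_t(n+1)$. The concavity of $h$ then gives $D_0+D_1\ge2\Delta_t$.

Let $f_t$ be the predictor that answers $1-y$ with probability $D_y/(D_0+D_1)$, and tosses a coin if the denominator vanishes. Then $D_y$ is at least $2\Delta_t$ times the probability that $f_t$ errs on $(x,y)$. Put $w_t=2\Delta_t/V_t$. If $V_t=0$ then $\Delta_t=0$, and we put $w_t=0$. We obtain
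$$E[V_{t+1}\mid z_1,\dots,z_t]\le A_t-2\Delta_t\,\epsilon(f_t)=V_t\big(1-w_t(\epsilon(f_t)-p)\big)\le V_t\,e^{-w_t(\epsilon(f_t)-p)}.$$
By induction,
$$E_S\Big[V_m\exp\sum_{t<m}w_t(\epsilon(f_t)-p)\Big]\le V_0 .$$

The learner can compute the weights $w_t$ from the sample. Let $f$ be the mixture of the $f_t$ with probabilities proportional to these weights, and let it be arbitrary if they all vanish. Whenever $\epsilon(f)>p$, the sum in the exponent is nonnegative. This proves the inequality.

For the last statement, use the setting $(1-2p',2p',0)$ with $p<p'<\frac12$. By the two facts above, as $H\to\infty$ the left side, averaged over targets, tends to the right side evaluated at $p'$, uniformly over learners. Now let $p'$ decrease to $p$. ∎

**Corollary 3** *Fix $\delta$ and let $\zeta=\Phi^{-1}(1-\delta)$. For integers $0<k<m$ put $\sigma=\sqrt{k(1-k/m)}$. As $\sigma\to\infty$, the best guarantee for consistent sets of measure at least $2^{-k}$ is*
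$$\epsilon_m^*(0,k\ln2,\delta)=\frac{k+\zeta\sigma+O(1)}{2m},$$
*where the implied constant depends only on $\delta$.*

For the proof, let $\varphi$ be the indicator of $\{0\}$ and let $h(u)=\min(1,2^ku)$. Theorem 4 gives $\epsilon^*_m\le p$ whenever $E\min(1,2^{k-N})\le\delta$. Inequality (6) gives $\epsilon_m^*\ge p$ whenever $\Pr(N\le k)>\delta$. The expectation and the probability differ by at most $\max_n\Pr(N=n)$.

Put $2mp=k+u\sigma$ with $u$ bounded. The variance of $N$ is then $\sigma^2+O(\sigma)$. By the Berry-Esseen theorem both quantities equal $\Phi(-u)+O(1/\sigma)$. Taking $u=\zeta\pm C/\sigma$, with $C$ large enough in terms of $\delta$, gives the two bounds. ∎

Without the truncation at one, the expectation in this proof would be $E\,2^{k-N}=2^k(1-p)^m$. This is exactly the failure probability in preliminary theorem 1, so the truncation accounts for the whole improvement. Since $\zeta\sim\sqrt{2\ln(1/\delta)}$ as $\delta\to0$, corollary 3 also shows that the coefficients of both $M$ and $\sqrt{Mg}$ in corollary 1, for $k$ fixed in advance, are best possible.

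## 6 DISCUSSION

McAllester closed his paper by asking whether a posterior distribution could improve the learning algorithm. For worst-case guarantees based on training error and prior measure, no choice of posterior improves the leading term of the PAC-Bayes-kl bound. A posterior corrected by a vote does improve it, and in concept learning no learner is asymptotically better.

Some questions remain open. An arbitrary bounded loss fits our framework if the loss itself is taken as the score, so theorem 2 at $\rho=1$ is Catoni's bound in full generality. For $\rho<1$, however, the corrected score is a usable prediction only when scores can be computed without the label. We have not treated vector-valued predictions, and our lower bounds cover only concept learning. Finally, $\eta$ and $\rho$ are either fixed in advance or selected by a union bound. We do not know whether a single learner can attain corollary 3 for all $k$ at once.
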